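# The Approximation Threshold of Personalized Meta Generative Flow Networks with Bounded Tabular Log-Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

pGFlowMeta ties task-specific Generative Flow Networks (GFlowNets) to a meta network through a proximal penalty, and its known guarantee concerns approximate stationarity. This paper determines how far that guarantee can be pushed toward global optimality. We consider tabular flows, the squared flow-matching loss and fixed trajectory distributions, with all tasks given explicitly. Let $\alpha$ bound the ratio between the curvature of the flow-matching loss and the weight of the penalty. For bounded log-flows, a convex relaxation followed by rounding approximates the optimal value within the factor $(1+\sqrt{1+\alpha})/2$, up to an arbitrarily small additive error. Every smaller factor is NP-hard to achieve, even for two tasks of horizon two. For two smooth parametrizations that satisfy the assumptions of pGFlowMeta, we locate the threshold up to a constant factor in $\alpha$. Finally, for unbounded log-flows, tasks with common transitions admit an approximation factor equal to the horizon, whereas two tasks with distinct transitions admit no constant factor unless P = NP.

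## 1 Introduction

A GFlowNet samples objects in proportion to their rewards by learning a flow on a directed acyclic graph [2]. Ji et al. [1] extend this idea to a family of tasks. Their first method, GFlowMeta, fits one flow to all tasks and degrades when the transitions differ. Their second method, pGFlowMeta, gives each task its own parameters $\theta_i$ and charges $\frac{\lambda}{2}\|\theta_i-w\|^2$ for leaving the meta parameters $w$. They prove that the gradient of the resulting objective decreases at a sublinear rate, down to an error floor.

One would like a guarantee on the value of the objective, since a small gradient can merely indicate that all flows are small (Remark 1). For tabular flows this looks within reach. The loss of each task is a convex quadratic in the edge flows. Hence separate training ($\lambda=0$) and GFlowMeta ($\lambda=\infty$) are both convex problems in the flows.

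We show that, for log-flows, the problem is NP-hard at every $\lambda$ strictly between these extremes. The difficulty arises because conservation constrains the flows while the penalty measures the parameters. An edge with flow $f=e^\theta$ responds to a small parameter change in proportion to $f$. A meta flow concentrated on few edges is therefore cheap to personalize, and a diffuse one is expensive. With distinct transitions, it is NP-hard to decide whether the flow can be concentrated.

### 1.1 Main Contributions

All results concern tabular flows, the squared flow-matching loss of [1] and fixed trajectory distributions. Write

$$\Gamma(\alpha)=\frac{1+\sqrt{1+\alpha}}{2},$$

where $\alpha$ bounds the curvature-to-penalty ratio defined in Section 2.2.

First, we prove that $\Gamma(\alpha)$ is the exact approximation threshold for bounded log-flows (Theorem 1). A polynomial-time algorithm attains it for any number of tasks, up to an arbitrarily small additive error. Doing better is NP-hard for two tasks that differ only in one reward and in a permutation of the actions at the root.

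Second, we treat general increasing parametrizations. For two smooth bounded ones, the threshold has the same form up to a constant factor in $\alpha$ (Theorem 2). Without a bound on $\alpha$, the problem is convex in the flows if a scalar function associated with the parametrization is concave, and it is NP-hard otherwise (Theorem 3). We also show that, unless NP $\subseteq$ BPP, the assumptions of [1] permit no algorithm that reaches an optimality gap $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$ (Corollary 1).

Finally, we separate common from distinct transitions for unbounded log-flows. Tasks with common transitions and horizon $H$ admit a factor $H$ for every $\lambda$ (Theorem 4). With distinct transitions, every constant factor is NP-hard already at $H=2$.

### 1.2 Related Works

**Proximal personalization.** The objective of [1] is an average of Moreau envelopes, as in [3, 4]. Mishchenko et al. [5] prove convergence toward the optimum for strongly convex losses and approximate stationarity for nonconvex ones. Hanzely et al. [6] give oracle lower bounds for convex losses. Flow-matching losses are convex in the flows but not in the parameters, so these works do not address our question. We know of no earlier hardness result or approximation algorithm for the pGFlowMeta objective.

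**Theory of GFlowNets.** Hu et al. [7] bound the sampling error of a single GFlowNet by its gradient norm and a residual term that vanishes for tabular models. Brunswic [8] proves global convergence on finite graphs for a balance loss with a frozen backward policy. Both works concern one task and ratio-based training losses. The obstruction found here comes from the coupling between tasks.

**Nonconvex penalties.** Regression with concave sparsity penalties is NP-hard [9], and convex relaxation of separable terms is a standard remedy [10]. Our penalty is the ordinary squared distance between parameters. The proofs borrow four ideas:

- Equal-flow constraints can express general linear systems [11].
- Two-prover games can be written as quadratic programs [12].
- A label can be encoded by the values of all functions on the alphabet, as in the long code [13].
- A concave mobility yields a convex transport cost [14].

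## 2 Preliminaries

### 2.1 Tabular Generative Flow Networks

The $N$ tasks share a finite state set, a root $s_0$, and $d$ state-action pairs, which we call edges. Task $i$ has a deterministic acyclic transition function $T_i$. Its reward $R_i$ is positive on terminal states and zero elsewhere. Its trajectories have at most $H$ edges and follow a fixed distribution, which visits state $s$ with probability $\mu_i(s)$. The flow-matching loss of $F\in\mathbb R^d_{>0}$ is

$$q_i(F)=\sum_{s\ne s_0}\mu_i(s)\Big(\sum_{T_i(s',a)=s}F(s',a)-R_i(s)-\sum_aF(s,a)\Big)^2 .$$

We call the expression in parentheses the *residual* at $s$, and we set $\Lambda=\max_i\|\nabla^2q_i\|$.

A *link* is a $C^1$ map $\phi$ from an open interval $I$ onto $(0,B)$, where $B\le\infty$ and $\phi'>0$. A tabular GFlowNet has flows $F_j=\phi(\theta_j)$, one for each edge $j$. Put

$$\psi=\phi^{-1},\qquad L_0=\sup\phi',\qquad m(f)=\phi'(\psi(f))^2 .$$

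We call $m$ the *mobility* and require it to be bounded on bounded subsets of $(0,B)$. Its least concave majorant is

$$\hat m(z)=\sup\big\{(1-t)m(a)+t\,m(b):\ a,b\in(0,B),\ t\in[0,1],\ (1-t)a+tb=z\big\}.$$

| Link | $\phi(\theta)$ | $I$ | $m(f)$ | $L_0$ |
|---|---|---|---|---|
| bounded log-flow | $e^\theta$ | $(-\infty,\log B)$, $B$ rational | $f^2$ | $B$ |
| unbounded log-flow | $e^\theta$ | $\mathbb R$ | $f^2$ | $\infty$ |
| saturated | $e^\theta$ for $\theta\le0$, $\ 2-e^{-\theta}$ for $\theta>0$ | $\mathbb R$ | $\min(f,2-f)^2$ | $1$ |
| sigmoid | $1/(1+e^{-\theta})$ | $\mathbb R$ | $f^2(1-f)^2$ | $1/4$ |
| squared sine | $\sin^2\theta$ | $(0,\pi/2)$ | $4f(1-f)$ | $1$ |

Assumption 2 of [1] asks for bounded, Lipschitz flows with Lipschitz gradients. Bounded log-flows satisfy it on their parameter domain. The saturated and sigmoid links satisfy it on all of $\mathbb R^d$.

### 2.2 The Personalized Objective

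With $\ell_i(\theta)=q_i(\phi(\theta))$, the pGFlowMeta objective is $\mathcal L(w)=\inf_{\theta_1,\dots,\theta_N}J$, where

$$J(w,\theta_1,\dots,\theta_N)=\frac1N\sum_{i=1}^N\Big[\ell_i(\theta_i)+\frac\lambda2\|\theta_i-w\|^2\Big].$$

Let $\mathcal L^\star=\inf_w\mathcal L(w)$. The *curvature-to-penalty ratio* is $L_0^2\Lambda/\lambda$.

The link is fixed. An instance lists the transitions together with rational values of $R_i$, $\mu_i$ and $\lambda$. We say that factor $r$ is *NP-hard* if it is NP-hard to distinguish $\mathcal L^\star\le V$ from $\mathcal L^\star>rV$ for a given $V$.

In our reductions, $1/V$ and all numerical data are polynomially bounded. Hardness of a factor above $r$ thus also excludes returning parameters with $J\le r\mathcal L^\star+\varepsilon$ in time polynomial in the input size and $1/\varepsilon$, unless P = NP.

A *twin instance* has $N=H=2$ and samples trajectories with the uniform policy. Its two tasks differ only in one reward and in a permutation of the actions at the root.

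## 3 Convex Relaxation of Personalized Meta Generative Flow Networks

In the flow variables $G=\phi(w)$ and $F^i=\phi(\theta_i)$, each edge pays the penalty $D(f,g)=(\psi(f)-\psi(g))^2$. This is the only nonconvex part of $J$. We replace it by a convex minorant $\tilde D$ and minimize

$$\tilde J(G,F^1,\dots,F^N)=\frac1N\sum_i\Big[q_i(F^i)+\frac\lambda2\sum_j\tilde D(F^i_j,G_j)\Big].$$

For bounded log-flows we take

$$\tilde D(f,g)=\frac{\max(f,g)}{B}\log^2\frac fg,\qquad r=\Gamma(\alpha). \tag{1}$$

For the saturated and sigmoid links we take

$$\tilde D(f,g)=\frac{(f-g)(\psi(f)-\psi(g))}{L_0},\qquad r=\Gamma(4\alpha). \tag{2}$$

The relaxation undercharges edges with small flow. The rounding step cancels most of the personalization on those edges and accepts a larger residual in exchange.

**Algorithm 1: Relax and Round**

1. **Input:** an instance, a bound $\alpha\ge L_0^2\Lambda/\lambda$, and an accuracy $\varepsilon$.
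2. Minimize $\tilde J$ with all flows in $[\nu B,(1-\nu)B]$, where $\nu$ is specified in Appendix A.3.
3. Set $w=\psi(G)$ and $\tilde\theta_i=\psi(F^i)$.
4. For each task $i$ and edge $j$:
   - In case (1), set $x=2r\max(F^i_j,G_j)/B$ and $\theta_{ij}=\tilde\theta_{ij}+(w_j-\tilde\theta_{ij})/(1+x^2)$.
   - In case (2), choose $\theta_{ij}\in\{\tilde\theta_{ij},w_j\}$ to minimize $r^2(\phi(\theta_{ij})-F^i_j)^2/L_0^2+(\theta_{ij}-w_j)^2$.
5. **Output:** $w$ and $\theta_1,\dots,\theta_N$.

## 4 Theoretical Analysis

The proofs are in Appendix A. Throughout, $\alpha>0$ is a fixed rational. The first two theorems use the following condition.

**Assumption 1.** The instance satisfies $L_0^2\Lambda/\lambda\le\alpha$.

**Remark 1.** Suppose that every $\ell_i$ is $L$-smooth on $\mathbb R^d$ and that $\lambda\ge2L$. The optimality condition of the inner problem gives $\|\nabla\mathcal L(w)\|\le2\max_i\|\nabla\ell_i(w)\|$. For the saturated and sigmoid links, the right side tends to zero as all $w_j\to-\infty$. Approximate stationarity is therefore reached by letting all flows vanish, whatever the rewards are.

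The upper and lower bounds each rest on one lemma.

**Lemma 1.** *Under Assumption 1, in cases (1) and (2), the function $\tilde J$ is convex and $\tilde D\le D$. Steps 3–4 turn any flows $G,F^1,\dots,F^N$ into parameters with $J\le r\tilde J(G,F^1,\dots,F^N)$.*

**Lemma 2.** *Fix a link and rationals $0<a<b<B$ and $t,\epsilon\in(0,1)$. Put*

$$z=(1-t)a+tb,\qquad m_+=(1-t)m(a)+t\,m(b).$$

*There are constants $C_0,C_1,\delta_0>0$ with the following property. For every constant $k_0$, an NP-hard promise problem maps in polynomial time to twin instances with integer parameters $k_0\le k\le n\le C_1k$. Set*

$$\Lambda_0=\frac{2k^2}{n},\qquad \delta=\frac{\delta_0}{n^3},\qquad V_0=\frac{k\Lambda_0\delta^2}{2}.$$

*Then $\Lambda\le\Lambda_0(1+2/k^2)$, and for every $\lambda\ge C_0/n$,*

$$\text{yes-instances have}\quad \mathcal L^\star\le\frac{V_0}{1+\frac{\Lambda_0}{\lambda}\cdot\frac{m_+}{1+\epsilon}}, \tag{3}$$

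$$\text{no-instances have}\quad \mathcal L^\star\ge\frac{V_0}{1+\frac{\Lambda_0}{\lambda}\,(m(z)+\epsilon)}. \tag{4}$$

For bounded log-flows the two lemmas meet exactly.

**Theorem 1.** *Consider bounded log-flows under Assumption 1.*

*(a) Algorithm 1 returns parameters with $J\le\Gamma(\alpha)\mathcal L^\star+\varepsilon$, in time polynomial in the input size and $\log(1/\varepsilon)$.*

*(b) Every constant factor below $\Gamma(\alpha)$ is NP-hard, even on twin instances.*

**Remark 2.** Ignoring personalization guarantees the factor $1+\alpha$. Indeed, $\sqrt{\ell_i}$ is $L_0\sqrt{\Lambda/2}$-Lipschitz, so Cauchy–Schwarz gives

$$\mathcal L(w)\le\frac1N\sum_i\ell_i(w)\le(1+\alpha)\mathcal L(w).$$

The optimal factor is about $1+\alpha/4$ for small $\alpha$ and about $\sqrt\alpha/2$ for large $\alpha$.

**Theorem 2.** *Consider the saturated or the sigmoid link under Assumption 1. Algorithm 1 returns parameters with $J\le\Gamma(4\alpha)\mathcal L^\star+\varepsilon$, in time polynomial in the input size and $\log(1/\varepsilon)$. On twin instances, every constant factor below $\Gamma(\alpha)$ is NP-hard for the saturated link, and every constant factor below $\Gamma(\alpha/4)$ is NP-hard for the sigmoid link.*

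Without Assumption 1, the mobility alone determines how well the problem can be relaxed.

**Theorem 3.** *Fix any link and any rational $\lambda>0$, and let $\Gamma_\phi=\sup_z\hat m(z)/m(z)\in[1,\infty]$.*

*(a) Every constant factor in $[1,\Gamma_\phi)$ is NP-hard, even on twin instances.*

*(b) If $\Gamma_\phi<\infty$, there is a convex function $\hat J$ of the flows with $\hat J\le J\le\Gamma_\phi\hat J$. In particular, $J$ is convex in the flows when $m$ is concave.*

*(c) If $I$ is unbounded below, then $\Gamma_\phi=\infty$.*

**Remark 3.** Part (c) covers every link defined on the whole line, including the exponential, sigmoid and softplus links. Convexity is possible only if the flow reaches zero at a finite parameter, as it does for the squared sine.

The convergence theorem of [1] requires $\lambda^2-8L_\ell^2\ge1$, where $L_\ell$ is the explicit smoothness bound in Lemma 1 of [1]. Large approximation ratios do not occur in this regime, but hardness persists.

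**Corollary 1.** *For the saturated link, the following hold on twin instances that satisfy Assumptions 1–4 of [1] with polynomially bounded constants.*

*(a) Factor $1.01$ is NP-hard even when $\lambda^2-8L^2\ge1$, where $L$ is the largest Lipschitz constant of the gradients $\nabla\ell_i$.*

*(b) Let $\lambda=6L_\ell$. Unless NP $\subseteq$ BPP, no randomized algorithm returns $w$ with $\mathbb E\,\mathcal L(w)-\mathcal L^\star\le\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.*

Finally, the unbounded ratios of Theorem 3 cannot occur for log-flows at bounded horizon when the transitions agree.

**Theorem 4.** *Consider unbounded log-flows. Suppose that all tasks have the same transitions and that every state is reachable. For any $N$ and $\lambda$, parameters with $J\le H\mathcal L^\star+\varepsilon$ can be computed in time polynomial in the input size, $\lambda$, the largest reward and $1/\varepsilon$.*

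**Remark 4.** At horizon two, common transitions allow the factor $2$. By Theorem 3, permuting the root actions of one of two tasks makes every constant factor NP-hard. This is a computational counterpart of the difference between similar and distinct tasks reported in [1].

## 5 Conclusion

For bounded tabular log-flows, the stationarity guarantee of pGFlowMeta can be replaced by a guarantee on the objective value with factor $(1+\sqrt{1+\alpha})/2$, and no smaller constant is achievable unless P = NP. The results concern the training objective rather than the sampling error, and the algorithms assume explicitly given tasks. We have not determined the exact thresholds for the saturated and sigmoid links, or whether the factor $H$ in Theorem 4 is optimal.

## Appendix A: Proof of Main Theorems

### A.1 Some Useful Results

**Fact 1** (Label Cover [15, 16, 17]). For every $\eta>0$ there is a finite alphabet $\Sigma$, with $|\Sigma|\ge2$, for which the following problem is NP-hard. The input is a bipartite graph with edge set $E$, no isolated vertices, and a map $\pi_e:\Sigma\to\Sigma$ for each $e=(u,v)\in E$. A labeling satisfies $e$ if $\pi_e(\sigma_u)=\sigma_v$. One must distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most an $\eta$ fraction.

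**Fact 2** (Ellipsoid method [18]). A convex Lipschitz function on a rational box, computable to any precision in polynomial time, can be minimized within $\varepsilon$ in time polynomial in the dimension, $\log(1/\varepsilon)$, and the bit lengths of the box and the Lipschitz constant.

**Fact 3.** For $p,q,\delta>0$,

$$\min_u\,[p(\delta-u)^2+qu^2]=\frac{\delta^2}{1/p+1/q},$$

and the minimizer lies in $(0,\delta)$.

**Fact 4.** If $h$ is positive and concave, then $(v,f)\mapsto v^2/h(f)$ is jointly convex. This holds because $v^2/y$ is jointly convex and nonincreasing in $y>0$.

### A.2 Useful Lemmas

Fix $a,b,t,z$ as in Lemma 2. Write $c=b-a$ and $t=t_1/t_2$ with positive integers $t_1,t_2$. Take a Label Cover instance with parameter $\eta\le1/2$.

Introduce a variable $\xi_{v,\sigma}$ for each vertex $v$ and label $\sigma$. Introduce also a *probe* variable $y_{e,h}$ for each $e\in E$ and each function $h:\Sigma\to\{1,\dots,t_2\}$. There are $k=|E|\,t_2^{|\Sigma|}$ probes. Impose the equations

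$$\sum_\sigma\xi_{v,\sigma}=c\qquad\text{for each vertex }v, \tag{5}$$

$$\sum_{\sigma':\,\pi_e(\sigma')=\sigma}\xi_{u,\sigma'}+\sum_{\sigma'\ne\sigma}\xi_{v,\sigma'}=c\qquad\text{for each }e=(u,v)\text{ and }\sigma, \tag{6}$$

$$y_{e,h}+\sum_{\sigma:\,h(\sigma)>t_1}\xi_{v,\sigma}=b\qquad\text{for each }e=(u,v)\text{ and }h. \tag{7}$$

Every variable appears in some equation, and every equation has at most $2|\Sigma|$ variables.

**Lemma 3.** *For a yes-instance, (5)–(7) have a solution with every $\xi_{v,\sigma}\in\{0,c\}$, a $t$ fraction of the probes equal to $b$, and the other probes equal to $a$. For a no-instance, every nonnegative assignment that violates each equation by at most $c\eta$ satisfies*

$$\frac1k\sum_{e,h}(y_{e,h}-z)^2\le9c^2\eta .$$

### A.3 Proof of Theorems 1 and 2

**Upper bounds.** Let $K\ge1$ be a Lipschitz constant of all $q_i$ on $[0,B]^d$ in the maximum norm. It can be chosen with polynomial bit length. Take a rational $\nu$ within a factor two below $\min\{1/4,\ \varepsilon/(2rKB)\}$.

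Clipping all flows to $[\nu B,(1-\nu)B]$ changes each $q_i$ by at most $\varepsilon/(2r)$. It clips the parameters to a common interval, so it does not increase the penalty. Since $\tilde D\le D$, the minimum of $\tilde J$ on the box is at most $\mathcal L^\star+\varepsilon/(2r)$.

On this box $\tilde J$ has a Lipschitz constant of polynomial bit length, so Fact 2 minimizes it within $\varepsilon/(4r)$. Lemma 1 then gives $J\le r\mathcal L^\star+3\varepsilon/4$. Performing Steps 3–4 with polynomially many bits costs at most a further $\varepsilon/4$.

**Lower bounds.** Apply Lemma 2 with $\lambda=\Lambda_0/\beta$, where $0<\beta<\alpha/L_0^2$ is rational. For large $k_0$,

$$n\lambda=2k^2/\beta\ge C_0,\qquad L_0^2\Lambda/\lambda\le L_0^2\beta(1+2/k^2)\le\alpha .$$

The ratio of (4) to (3) is

$$\frac{1+\beta m_+/(1+\epsilon)}{1+\beta(m(z)+\epsilon)}. \tag{8}$$

Since $m$ is continuous, restricting $a,b,t$ to rationals loses nothing in the definition of $\hat m$. Taking $\beta$ close to $\alpha/L_0^2$ and $\epsilon$ small shows that every constant factor $r'\ge1$ below

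$$\sup_z\frac{1+\alpha\,\hat m(z)/L_0^2}{1+\alpha\,m(z)/L_0^2} \tag{9}$$

is NP-hard.

For bounded log-flows and for the saturated link, put $z=L_0x$ with $0<x<1$. Then $m(z)/L_0^2=x^2$ and $\hat m(z)/L_0^2\ge x$. Write $\Gamma=\Gamma(\alpha)$, so that $\alpha=4\Gamma(\Gamma-1)$. At $x=1/(2\Gamma)$,

$$\frac{1+\alpha x}{1+\alpha x^2}=\frac{2\Gamma-1}{(2\Gamma-1)/\Gamma}=\Gamma .$$

For the sigmoid, put $z=x/8$. The chord of $m$ from $0$ to $1/2$ gives $\hat m(z)/L_0^2\ge x/4$, while $m(z)/L_0^2\le x^2/4$. The same calculation bounds (9) below by $\Gamma(\alpha/4)$. ∎

### A.4 Proof of Theorem 3

(a) With $\lambda$ fixed, a large $k_0$ ensures $n\lambda\ge C_0$ and makes $\beta=\Lambda_0/\lambda\ge2k_0/(C_1\lambda)$ arbitrarily large. The ratio (8) then approaches $m_+/((1+\epsilon)(m(z)+\epsilon))$. A suitable choice of $a,b,t,\epsilon$ makes this exceed any given constant in $[1,\Gamma_\phi)$.

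(b) Since $\psi'=m^{-1/2}$, we have $D(f,g)=(\int_f^gm^{-1/2})^2$. Define $\hat D(f,g)=(\int_f^g\hat m^{-1/2})^2$. Then $\hat D\le D\le\Gamma_\phi\hat D$. By Cauchy–Schwarz,

$$\hat D(f,g)=\min\int_0^1\frac{\dot\omega(s)^2}{\hat m(\omega(s))}\,ds,$$

where the minimum is over $C^1$ paths $\omega$ in $(0,B)$ from $f$ to $g$. It is attained by the path that makes the integrand constant. Taking convex combinations of optimal paths and applying Fact 4 shows that $\hat D$ is convex. Replacing $D$ by $\hat D$ in $J$ gives $\hat J$.

(c) Suppose that $\Gamma_\phi<\infty$, and fix $b\in(0,B)$. For $f<b$,

$$m(f)\ge\frac{\hat m(f)}{\Gamma_\phi}\ge\frac{f\,m(b)}{b\,\Gamma_\phi}.$$

Hence $\psi(b)-\inf I=\int_0^bm^{-1/2}$ is finite. ∎

### A.5 Proof of Corollary 1

Use the instances constructed in Appendix A.7.3. The saturated link has $B=2$, and both $\phi$ and $\phi'$ are $1$-Lipschitz. Rewards and degrees are $O(n)$. All gradients are therefore polynomially bounded, and the assumptions of [1] hold with polynomial constants.

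(a) Each edge enters the residual of one middle state and at most one terminal state. At a terminal state, $\mu_i\le k/n$ and the residual is at most $2k$ in absolute value. At a middle state the corresponding bounds are $1/n$ and $2$. Thus $\|\nabla q_i\|_\infty\le(4k^2+4)/n\le4\Lambda_0$.

Since $\nabla\ell_i=\phi'(\theta)\odot\nabla q_i(\phi(\theta))$, we obtain $L\le\Lambda+4\Lambda_0\le6\Lambda_0$. Choose $\lambda=18\Lambda_0$. For large $k_0$, this gives $\lambda^2-8L^2\ge36\Lambda_0^2\ge1$. The ratio (8), with $\beta=1/18$, can be brought arbitrarily close to $\Gamma(1/18)>1.013$.

(b) In the notation of [1],

$$L_\ell=H_1\big[2H_2L_1(H_0+2H_2B)+4H_2^2L_0^2\big].$$

Here $H_1=2$, $H_2=n$, $H_0=O(n)$ and $L_1=1$, so $\lambda=\Theta(n^2)$. The argument of [1] shows that $\ell_i$ is $2L_\ell$-smooth, once the factor $2$ from differentiating the square is included. The choice $\lambda=6L_\ell$ meets the condition of [1] with this constant as well.

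Choose $a,b,t,\epsilon$ with $m_+/(1+\epsilon)>m(z)+\epsilon$. The bounds (3) and (4) then differ by some $\Delta\ge1/\mathrm{poly}(n)$. Run the supposed algorithm with $\varepsilon\le\Delta/9$. By Markov's inequality, $\mathcal L(w)\le\mathcal L^\star+\Delta/3$ with probability at least $2/3$.

The inner problems are strongly convex with condition number at most $2$. Gradient descent therefore evaluates $\mathcal L(w)$ within $\Delta/10$ in polynomial time. Comparing the result with the midpoint of (3) and (4) decides the NP-hard problem. ∎

### A.6 Proof of Theorem 4

For each terminal state $x$, define

$$\Phi_x(u,v_1,\dots,v_N)=\frac1N\sum_i\Big[\mu_i(x)\big(e^{v_i}-R_i(x)\big)^2+\frac\lambda2(v_i-u)^2\Big].$$

We use the following inequality for positive numbers:

$$\log^2\frac{\sum_lf_l}{\sum_lg_l}\le\max_l\log^2\frac{f_l}{g_l}\le\sum_l\log^2\frac{f_l}{g_l}. \tag{10}$$

Given any parameters, let $e^u$ and $e^{v_i}$ be the inflows of $x$ under $w$ and $\theta_i$. The same edges enter $x$ in every task, and different terminal states have disjoint incoming edges. Dropping all other terms of $J$ and applying (10) gives $\mathcal L^\star\ge\sum_x\inf\Phi_x$.

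Conversely, take values $(u_x,v_{1x},\dots,v_{Nx})$ for every $x$, and fix a path from $s_0$ to $x$. Build $G$ by sending $e^{u_x}$ units along this path, and build $F^i$ by sending $e^{v_{ix}}$ units. Give all unused edges a common tiny flow.

As this tiny flow tends to zero, the interior residuals vanish and the inflow of $x$ in task $i$ tends to $e^{v_{ix}}$. By (10), the squared parameter difference on an edge is at most the sum of $(v_{ix}-u_x)^2$ over the paths through it. Each path has at most $H$ edges. Hence $J\le H\sum_x\Phi_x$, up to an arbitrarily small error.

It remains to minimize $\Phi_x$. Clipping its arguments to $[\min_i\log R_i(x),\ \max_i\log R_i(x)]$ does not increase it. For fixed $u$, it separates over $i$. Searching a grid for $u$, and then a grid for each $v_i$, gives the required accuracy in the stated time. ∎

### A.7 Proof of Important Lemmas

#### A.7.1 Proof of Lemma 1

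**Convexity.** In case (1), $B\tilde D(f,g)=g\,h(f/g)$ with $h(s)=\max(s,1)\log^2s$. We have $h''(s)=2(1-\log s)/s^2>0$ for $s<1$ and $h''(s)=2(1+\log s)/s>0$ for $s>1$. Both one-sided derivatives at $1$ vanish. So $h$ is convex, and so is its perspective $B\tilde D$. Also $\tilde D\le D$, because $\max(f,g)\le B$.

In case (2),

$$L_0\tilde D(f,g)=\int_0^1\frac{(f-g)^2}{\sqrt{m(g+s(f-g))}}\,ds .$$

For both links $\sqrt m$ is concave, so Fact 4 gives convexity. Also $\tilde D\le D$, because $|f-g|\le L_0|\psi(f)-\psi(g)|$.

**Rounding.** The function $\sqrt{q_i}$ is $\sqrt{\Lambda/2}$-Lipschitz. Young's inequality and Assumption 1 give, for any $F$ and $F'$,

$$q_i(F')\le r\,q_i(F)+\frac\lambda2\cdot\frac{\alpha r}{(r-1)L_0^2}\|F'-F\|^2 .$$

Fix an edge with relaxed flows $f=F^i_j$ and $g=G_j$ and rounded flow $f'=\phi(\theta_{ij})$. It suffices to prove

$$\frac{\alpha r}{(r-1)L_0^2}(f'-f)^2+D(f',g)\le r\tilde D(f,g). \tag{11}$$

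In case (1), $\alpha r/(r-1)=4r^2$ and $L_0=B$. Let $x=2r\max(f,g)/B$ and $s=1/(1+x^2)$. Since $f'$ lies between $f$ and $g$,

$$|f'-f|\le\max(f,g)\,s\,|\log(f/g)| .$$

The left side of (11) is therefore at most

$$\big(x^2s^2+(1-s)^2\big)\log^2\frac fg=\frac{x^2}{1+x^2}\log^2\frac fg\le\frac x2\log^2\frac fg=r\tilde D(f,g).$$

In case (2), $\alpha r/(r-1)=r^2$. The left side of (11) equals the smaller of $r^2(f-g)^2/L_0^2$ and $D(f,g)$. This is at most their geometric mean, which is $r\tilde D(f,g)$. ∎

#### A.7.2 Proof of Lemma 3

Given a labeling $(\sigma_v)$ that satisfies all edges, put $\xi_{v,\sigma}=c\,\mathbf 1\{\sigma=\sigma_v\}$. For $e=(u,v)$, put $y_{e,h}=b$ if $h(\sigma_v)\le t_1$ and $y_{e,h}=a$ otherwise. This solves (5)–(7), and the first case occurs for a $t$ fraction of the functions $h$.

Now take a no-instance and an approximate solution. Normalize $\xi_v$ to a probability vector $p_v$. By (5), $\|\xi_v-cp_v\|_1\le c\eta$. Substituting into (6) gives

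$$\Big|\sum_{\sigma':\,\pi_e(\sigma')=\sigma}p_u(\sigma')-p_v(\sigma)\Big|\le3\eta\qquad\text{for all }e=(u,v)\text{ and }\sigma .$$

Draw the labels independently from the vectors $p_v$. Edge $e=(u,v)$ is then satisfied with probability at least $\|p_v\|_2^2-3\eta$. Since no labeling satisfies more than an $\eta$ fraction of the edges, the average of $\|p_v\|_2^2$ over the edges is at most $4\eta$.

By (7), $y_{e,h}$ is within $2c\eta$ of

$$y^0_{e,h}=a+c\sum_\sigma p_v(\sigma)\,\mathbf 1\{h(\sigma)\le t_1\}.$$

For uniformly random $h$, the indicators are independent with mean $t$. So $y^0_{e,h}$ has mean $z$ and variance $c^2t(1-t)\|p_v\|_2^2$. The mean square of $y^0_{e,h}-z$ over all probes is thus at most $c^2\eta$. The root mean square of $y_{e,h}-z$ is at most $c\sqrt\eta+2c\eta\le3c\sqrt\eta$. ∎

#### A.7.3 Proof of Lemma 2

**Constants.** Choose an integer $M\ge1$ with $m(f)\le M^2$ for all $f\le b+1$ in $(0,B)$. Put $C_0=4M^2/\epsilon$. Choose $\rho>0$ such that $m(f)\le m(z)+\epsilon/2$ whenever $|f-z|\le\rho$. Choose a rational $\eta\le1/2$ with

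$$16M^2c^2\eta/\rho^2\le\epsilon/2 .$$

Fact 1 now fixes $\Sigma$. The rational constant $\delta_0$ is chosen last and is sufficiently small. Taking disjoint copies of the Label Cover instance, we may assume $k\ge\max(k_0,2|\Sigma|)$.

**Construction.** Create one terminal state for each equation in (5)–(7), with reward equal to its right side. Create one further terminal state, the *hub*, with reward $k(z+\delta)$ in task 1 and $k(z-\delta)$ in task 2.

An *occurrence* is a pair consisting of a variable and an equation containing it, or of a probe and the hub. Let $n$ be the number of occurrences. Then $k\le n\le C_1k$, where $C_1$ depends only on $|\Sigma|$. Arrange the occurrences of each variable in a cycle, and let $o^+$ be the successor of $o$.

For each occurrence $o$, create a root action and a *middle state* $s_o$. The state $s_o$ has a single action, which leads to the terminal state of $o$. The root actions have the transitions

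$$T_1(s_0,o)=s_o,\qquad T_2(s_0,o)=s_{o^+}.$$

Let $A^i_o$ be the flow of root action $o$ in task $i$, and let $Q^i_o$ be the flow leaving $s_o$. We say that these flows *belong* to the variable of $o$.

Under the uniform policy, a middle state is visited with probability $1/n$. A terminal state with $l$ incoming edges is visited with probability $l/n$, and $l\le k$.

The gradients of the terminal residuals have disjoint supports, so their part of $\nabla^2q_i$ has norm $2k^2/n$. The same holds for the middle residuals, whose part has norm $4/n$. Hence $\Lambda\le\Lambda_0(1+2/k^2)$.

Let $O$ be the set of the $k$ hub occurrences, and put $\bar Q^i=\frac1k\sum_{o\in O}Q^i_o$. The hub contributes to $J$ exactly

$$\frac{k\Lambda_0}{4}\Big[(\bar Q^1-z-\delta)^2+(\bar Q^2-z+\delta)^2\Big]. \tag{12}$$

The penalty is at least $\frac\lambda8\|\theta_1-\theta_2\|^2$, with equality when $w$ is the midpoint. For $o\in O$, write $v_o=\frac12\big(\psi(Q^1_o)-\psi(Q^2_o)\big)$.

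**Yes-instances.** Take the solution from Lemma 3, and give every flow the value of the variable to which it belongs. A value $0$ is replaced by a common positive number tending to zero, which suffices for a bound on the infimum. Then change only the edges into the hub, setting

$$Q^1_o=y_o+\gamma\,m(y_o),\qquad Q^2_o=y_o-\gamma\,m(y_o)\qquad(o\in O).$$

Here $y_o\in\{a,b\}$ is the value of the probe, and $0<\gamma<\delta/m_+$. Let $w$ be the midpoint of $\theta_1$ and $\theta_2$.

For small $\delta_0$ these flows lie in $(0,B)$. The mean value theorem and the continuity of $m$ give $v_o^2\le(1+\epsilon/2)\gamma^2m(y_o)$.

Put $u=\gamma m_+$. In the limit, $J$ has three nonzero parts:

- The hub term (12) equals $\frac k2\Lambda_0(\delta-u)^2$.
- The penalty is $\frac\lambda2\sum_{o\in O}v_o^2\le\frac k2(1+\epsilon/2)\lambda\gamma^2m_+$.
- The middle states $s_o$ with $o\in O$ contribute $\frac{\gamma^2}{n}\sum_{o\in O}m(y_o)^2\le\frac{M^2}{n}k\gamma^2m_+\le\frac k2\cdot\frac\epsilon2\lambda\gamma^2m_+$, because $n\lambda\ge C_0$.

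Therefore

$$\mathcal L^\star\le\frac k2\Big[\Lambda_0(\delta-u)^2+\frac{(1+\epsilon)\lambda}{m_+}u^2\Big]\qquad\text{for all }u\in(0,\delta).$$

Fact 3 gives (3).

**No-instances.** Take any parameters. We may assume $J\le V_0=k^3\delta^2/n$, since otherwise $J$ already exceeds the bound (4). Put $\tau=\sqrt2\,k^{3/2}\delta$.

Every non-root state has visit probability at least $1/n$, so every residual in either task is at most $\tau$ in absolute value. Since $n\lambda\ge4$, the penalty gives $|\theta_{1j}-\theta_{2j}|\le\tau$ for every edge $j$.

*Step 1: the flows belonging to one variable nearly agree.* List them in the order

$$Q^1_o,\ A^1_o,\ A^2_o,\ Q^2_{o^+},\ Q^1_{o^+},\ A^1_{o^+},\ \dots$$

Two consecutive terms either differ by a middle residual or are the flows of one edge in the two tasks. The map $\theta\mapsto\min(\phi(\theta),b+1)$ is $M$-Lipschitz. After truncation at $b+1$, consecutive terms therefore differ by at most $M\tau$. Any two truncated terms differ by at most

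$$\omega:=4nM\tau\le6M\delta_0 .$$

Take $\delta_0$ small enough that $\omega\le1/4$ and $3|\Sigma|\omega\le c\eta$.

Some flow $Q^1_o$ in the list enters an equation state, whose reward is at most $b$. Since all flows are positive, $Q^1_o\le b+\tau$. Hence every truncated term is below $b+1$, and no truncation takes place. Assign the value $Q^1_o$ to the variable. All flows belonging to the variable are within $\omega$ of this value.

*Step 2: the hub edges have small mobility.* The assignment violates each equation by at most $\tau+2|\Sigma|\omega\le c\eta$, so Lemma 3 applies.

For $o\in O$, the mean value theorem gives a point $\zeta_o$ between $Q^1_o$ and $Q^2_o$ with

$$\tfrac12(Q^1_o-Q^2_o)=\sqrt{m(\zeta_o)}\;v_o .$$

This point is below $b+1$ and within $\omega\le c\sqrt\eta$ of the value of the probe. Lemma 3 thus gives $\frac1k\sum_{o\in O}(\zeta_o-z)^2\le16c^2\eta$. By Markov's inequality and the choice of $\eta$,

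$$\bar m:=\frac1k\sum_{o\in O}m(\zeta_o)\le m(z)+\frac\epsilon2+M^2\,\frac{16c^2\eta}{\rho^2}\le m(z)+\epsilon .$$

*Step 3: the lower bound.* Put $u=(\bar Q^1-\bar Q^2)/2$. The hub term (12) is at least $\frac k2\Lambda_0(\delta-u)^2$. Cauchy–Schwarz gives $u^2\le\bar m\cdot\frac1k\sum_{o\in O}v_o^2$, so the penalty is at least $\frac k2\lambda u^2/\bar m$. By Fact 3,

$$J\ge\frac k2\Big[\Lambda_0(\delta-u)^2+\frac\lambda{\bar m}u^2\Big]\ge\frac{V_0}{1+\Lambda_0\bar m/\lambda}.$$

Together with Step 2, this proves (4). ∎
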